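\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\pen}{pen}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bk}{\mathbf{k}}

\begin{document}
\begin{frontmatter}
\title{Multilevel Context-Aware Local Polynomial Regression:\\ Minimax Risk at the Point Target and the Price of Adaptation}
\author{Claude}
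\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalized context-aware local polynomial regression (GC-LPR) fits a polynomial in Euclidean coordinates and lets $J$ contexts, such as labels or graph nodes, act through the weights. Its existing risk bound holds for fixed context bandwidths and concerns a context-smoothed mean. We treat a whole ladder of context bandwidths, including its limit, the regression function at the query context. Given bounds on the size and H\"older seminorm of the increments along the ladder, one scalar equation gives the pointwise risk of a multilevel estimator. For nested indicator kernels this risk is minimax up to constants at every sample size. The upper bound holds for all smoothness orders, needs only second moments, and assumes no continuity of the design. We characterize when the point target can be estimated at the Euclidean rate, and exhibit polynomial gains over estimators that use a single context window. Adapting to unknown H\"older norms of the increments costs a factor $(\log n)^{(J+1)/2}$ in sample size, up to $(\log\log n)^{1/2}$. For $J\ge2$ this exceeds the usual logarithmic price.
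\end{abstract}
\end{frontmatter}

\section{Introduction}

Generalized context-aware local polynomial regression (GC-LPR), introduced by \citet{shulman}, separates the fitting coordinates $Z\in\R^d$ from contexts $C_1,\ldots,C_J$ that enter only through a product kernel. Its main guarantee is a pointwise mean squared error which, for smoothness $s$ and the best Euclidean bandwidth, has order $n^{-2s/(2s+d)}$. The context bandwidths are fixed in that result, and the estimand is a context-smoothed mean $m_W$. Estimation of the point target $m_{c^\star}(z)=\E[Y\mid Z=z,C=c^\star]$ is left open.

The obvious remedy is to shrink the context bandwidths. This divides the effective sample size by the inverse mass of the context window, so the dimensions of the contexts add to $d$ in the rate. The loss is often avoidable. When nearby contexts have regression functions of similar shape, a wide context window can learn the fine structure in $Z$, and a narrow window need only supply a small correction.

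We develop this idea into \emph{multilevel GC-LPR} and determine how much it can gain. Theorem~\ref{thm:main} gives a finite-sample risk bound for a ladder of context bandwidths, together with a matching lower bound. A ladder with one level recovers the rate of \citet{shulman} under weaker assumptions. Corollary~\ref{cor:free} gives a necessary and sufficient condition for the \emph{same} rate to be attainable at the point target. For metric contexts with mixed smoothness, only the slowest single factor determines the exponent (Corollary~\ref{cor:metric}). For example, with $d=4$, $s=2$ and $J$ one-dimensional Lipschitz contexts, the risk is $n^{-1/2}$, while a single context window cannot beat $n^{-2/(4+J)}$. Finally, Theorem~\ref{thm:adapt} shows that the price of adaptation is a power of $\log n$ that grows with the number of contexts.

We first fix notation and define the estimator. We then discuss earlier work, state the theory, and apply it to metric and graph contexts. The longer proofs are in the appendix.

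\section{Background and Notation}

\subsection{Context-Aware Local Polynomial Regression}

Let $(X_i,Y_i)$, $i\le n$, be i.i.d.\ copies of $(X,Y)$, where $X=(Z,C_1,\ldots,C_J)$, $J\ge1$, and the contexts lie in arbitrary measurable spaces. Fix a query $(z,c^\star)$. For context kernels $K_j$ with bandwidths $\eta_j$, put
\[
W=\prod_{j=1}^JK_j(c_j^\star,C_j;\eta_j),\qquad
m_W(u)=\frac{\E[WY\mid Z=u]}{\E[W\mid Z=u]}.
\]
GC-LPR is the intercept of a least squares fit of degree $p$ with weights $K_0(H^{-1}(Z_i-z))W(X_i)$. For fixed $\eta_j$ and $m_W\in C^{p+1}$, \citet[Propositions 1--2 and Corollary 1]{shulman} bounds its mean squared error for $m_W(z)$ by
\begin{equation}\label{eq:source}
O(\|H\|^{2(p+1)})+O((n|H|)^{-1}).
\end{equation}
The second term carries the factor $\Phi=\E[W^2(Y-m_W(Z))^2\mid Z=z]/\E[W\mid Z=z]^2$, which grows as the context window shrinks. With a compactly supported $K_0$, the unmodified local linear fit can have infinite unconditional variance \citep{seifert}, so \eqref{eq:source} requires some care. Our estimator inverts no random matrix, and all our bounds are unconditional.

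\subsection{H\"older Norms and Local Projections}

We work on $U=[0,1]^d$, with $z\in U$ possibly on the boundary. Functions on $U$ are extended by zero, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. Fix $s>0$ and $p=\lceil s\rceil-1$, and set
\[
[g]_s=\max_{|\alpha|=p}\sup_{u\ne v\in U}\frac{|\partial^\alpha g(u)-\partial^\alpha g(v)|}{\|u-v\|^{s-p}},\qquad
\|g\|_{C^s}=\|g\|_\infty+[g]_s,\qquad \tau=\frac{s}{s+d}.
\]
For $0<\delta\le1$, partition $U$ into dyadic cubes with side in $(\delta/2,\delta]$. Let $\Pi_\delta$ be the orthogonal projection onto the functions that are polynomials of degree at most $p$ on each cube, and let $\Pi_\delta(u,v)$ be its kernel. Scaling and Taylor's theorem give
\begin{equation}\label{eq:proj}
\|\Pi_\delta(u,\cdot)\|_1\lesssim1,\qquad
\|\Pi_\delta(u,\cdot)\|_2^2\lesssim\delta^{-d},\qquad
\|g-\Pi_\delta g\|_\infty\lesssim[g]_s\delta^s .
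\end{equation}
Unless stated otherwise, constants depend only on $s,d,J$ and the design constant $\kappa\in(0,1)$ of Section~\ref{s:assume}. For multi-indices, $|k|=\sum_j|k_j|$, and $\le$ and $\vee$ act coordinatewise.

\section{Multilevel Context-Aware LPR}

\subsection{Modeling Convention: A Ladder of Context Bandwidths}

For each context choose a finite or infinite sequence of bandwidths $\eta_{j,0},\eta_{j,1},\ldots$, each of which roughly halves the kernel mass. Let $\cI\subset\N_0^J$ be the product of the index sets. For $k\in\cI$ define
\[
W_k=\prod_{j=1}^JK_j(c_j^\star,C_j;\eta_{j,k_j}),\qquad m_k=m_{W_k},\qquad
\Delta_k=\sum_{\omega\in\{0,1\}^J}(-1)^{|\omega|}m_{k-\omega},
\]
where terms with a negative index are zero. Then $m_k=\sum_{l\le k}\Delta_l$. The estimand is
\[
\theta=\sum_{k\in\cI}\Delta_k(z).
\]
For a finite ladder, $\theta$ is $m_W(z)$ at the finest bandwidths. For an infinite ladder it is the limit of $m_k(z)$. It equals $m_{c^\star}(z)$ when the ladder ends in exact context selection, or when the smoothing bias tends to zero.

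A \emph{profile} consists of numbers $b_k\in[0,1]$ and $\ell_k\in(0,1]$ such that $\ell_k$ is nonincreasing in each coordinate and $a_k:=b_k\ell_k^s$ satisfies $0<\sum_ka_k\le1$. We will bound the size of $\Delta_k$ by $a_k$ and its seminorm by $b_k$, so $\ell_k$ is its length scale. The profile is \emph{flat} if $\ell_k\equiv1$. For real $n>0$, let $r_n$ solve
\begin{equation}\label{eq:rate}
r_n=\Psi\Big(\frac1{nr_n}\Big),\qquad
\Psi(x)=\sum_{k\in\cI}\min\big\{a_k,\ b_k^{1-\tau}(2^{|k|}x)^\tau\big\}.
\end{equation}
On $(0,\infty)$ the function $\Psi$ is continuous and nondecreasing, with values in $(0,1]$. Hence $r_n\in(0,1]$ exists, is unique, and is nonincreasing in $n$. Since $\Psi(Mx)\le M^\tau\Psi(x)$ for $M\ge1$, we also have $r_{n/M}\le M^\tau r_n$.

\subsection{Estimator}\label{s:est}

The estimator first computes undersmoothed pilot fits at all levels, and then smooths each estimated increment with its own bandwidth.

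Write $N_k=n2^{-|k|}$ for the effective sample size at level $k$, and let $\cI_n=\{k\in\cI:N_k\ge N_*\}$, where $N_*$ is a large constant fixed in \ref{app:pilot}. Put $\epsilon=\tau^2/10$ and $\lambda=1-\kappa^2/2$. Choose an integer $S\ge1$ with
\begin{equation}\label{eq:stride}
(1-2^{-\epsilon S})^{-J}\le1+\kappa^2/2 .
\end{equation}
Write $l\preceq k$ if, for every $j$, either $l_j=k_j$, or $l_j<k_j$ and $S$ divides $l_j$. Write $l\prec k$ if in addition $l\ne k$. For $k\in\cI_n$ set
\[
\delta_k=N_k^{-(1+\tau)/(s+d)},\qquad T_k=\big\lceil 2\log N_k/\log(1/\lambda)\big\rceil .
\]

\paragraph{Pilot fits}
Take disjoint folds $\mathcal D_1,\ldots,\mathcal D_{T_0}$ of the sample, of sizes $n_t=\lfloor n/(t(t+1))\rfloor$. Start from functions $D_k=0$. For $t=T_0,T_0-1,\ldots,1$, update simultaneously all $k\in\cI_n$ with $T_k\ge t$:
\begin{equation}\label{eq:update}
D_k\leftarrow D_k+\frac{\kappa2^{|k|}}{n_t}\sum_{i\in\mathcal D_t}
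W_k(X_i)\,\Pi_{\delta_k}(\cdot,Z_i)\Big(Y_i-\sum_{l\preceq k}D_l(Z_i)\Big).
\end{equation}
On each cube this is a gradient step for the GC-LPR objective, applied to the residuals from coarser levels. At the end put $\hat m_k=\sum_{l\preceq k}D_l$ and $\hat\Delta_k=\sum_\omega(-1)^{|\omega|}\hat m_{k-\omega}$. Set $\hat\Delta_k=0$ outside $\cI_n$. The pilot does not use the profile.

\paragraph{Final smoothing}
If $r_n^2>1/N_*$, let $\hat\theta=0$. Otherwise let
\begin{equation}\label{eq:est}
\hat\theta=\sum_{k:\,h_k<\ell_k}(\Pi_{h_k}\hat\Delta_k)(z),\qquad h_k=(N_kr_nb_k)^{-1/(s+d)}\in(0,\infty].
\end{equation}

\subsection{An Adaptive Extension}\label{s:adapt}

For an unknown flat profile we select the bandwidths from the data. For $\bk=(k_0,k)\in\N_0\times\cI$ define
\[
\theta_\bk=\big((\Pi_{2^{-k_0}}-\Pi_{2^{1-k_0}})\Delta_k\big)(z),\qquad v_\bk=2^{dk_0+|k|},
\]
with $\Pi_2=0$. Define $\hat\theta_\bk$ in the same way from $\hat\Delta_k$. For a set $\cE$ of indices, $\theta_\cE$, $\hat\theta_\cE$ and $v(\cE)$ denote the sums over $\cE$. Its \emph{sections} are the sets $\{k_0:(k_0,k)\in\cE\}$. A \emph{cross} is a set $\cH_w=\{\bk:v_\bk\le w\}$ with $0\le w\le n$. For large $n$ and a large constant $M_1$, put
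\begin{gather*}
\Lambda_n=(\log n)^{(J+1)/2}(\log\log n)^{1/2},\qquad Q_n=\lceil(\log n)^{J+1}/\Lambda_n\rceil,\\
B_1=\lceil M_1\log n\rceil,\qquad B_2=\lceil M_1\Lambda_n\rceil .
\end{gather*}

A \emph{candidate} is a pair $\cA=(\cH,\cE)$, where $\cH$ is a cross, $\cE\subset\cH_n\setminus\cH$ has at most $Q_n$ elements, and every section of $\cH\cup\cE$ is an initial segment of $\N_0$, possibly empty. Take the median of $\hat\theta_\cH$ over $B_1$ disjoint batches of size $\lfloor n/B_1\rfloor$, and likewise the median of $\hat\theta_\cE$ over $B_2$ batches. Let $\tilde\theta_\cA$ be the sum of the two medians, and let
\[
\pen(\cA)=M_1\Big(\sqrt{B_1v(\cH)/n}+\sqrt{B_2v(\cE)/n}\Big).
\]
For two candidates with $\cH\subset\cH'$, their intersection is the candidate $\cA\wedge\cA'=\cA'\wedge\cA=(\cH,\cE\cap(\cH'\cup\cE'))$. Choose $\hat\cA$ to minimize $\hat b(\cA)+2\pen(\cA)$, where
\[
\hat b(\cA)=\max_{\cA'}\big(|\tilde\theta_{\cA'}-\tilde\theta_{\cA\wedge\cA'}|-2\pen(\cA')\big)_+ .
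\]
The adaptive estimator $\tilde\theta$ is $\tilde\theta_{\hat\cA}$ clipped to $[-1,1]$.

\section{Related Work}

\subsection{Product Kernels on Mixed and Metric Data}

Kernel regression with discrete or metric covariates is treated by \citet{racine}, \citet{ferraty} and \citet{kpotufe}. For the point target in a product of metric spaces, the closest recent work is \citet{schafgans}. They prove asymptotic normality of the Nadaraya--Watson estimator, with variance inversely proportional to the probability of the product window. They allow singular designs and mixing data, which we do not. These estimators use one window at each query, and Corollary~\ref{cor:metric} quantifies the cost of that restriction.

\subsection{Multilevel Methods and Mixed Smoothness}

Summing mixed differences, each computed at its own resolution, goes back to \citet{smolyak}. It underlies multilevel and multi-index Monte Carlo \citep{heinrich,giles,haji}. In Euclidean estimation with integrated loss, mixed smoothness is known to give the rate of one factor up to logarithms \citep{lin,neumann}. Fitting residuals from a larger, related sample is standard in transfer learning \citep{du}, where \citet{caipu} obtain integrated minimax rates up to logarithms. Averaging pilot fits is related to double smoothing \citep{he}, and \eqref{eq:rate} plays the role of the modulus of continuity of \citet{donoho}.

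We use all of these ideas. What we add is the pointwise risk without logarithmic loss, for general profiles, when the levels share observations and each has its own unknown, possibly discontinuous design density. Errors of separate fits then need not cancel in a difference. The iteration \eqref{eq:update} restores the cancellation for every $s>0$.

\subsection{Pointwise Adaptation}

Adapting to unknown smoothness at a point replaces $n$ by $n/\log n$ \citep{lepski,brown}. Larger prices can occur for general collections of parameter spaces \citep{cailow05}. Our selection rule follows \citet{gl}, and the medians are the device of \citet{nemirovsky}. Our lower bound uses a sparse mixture, as in \citet{cailow04} and \citet{collier}. To our knowledge, the exponent $(J+1)/2$ is new.

\section{Theoretical Properties}

\subsection{Assumptions}\label{s:assume}

\begin{assumption}[Effective design]\label{a:design}
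The kernels $K_j$ take values in $[0,1]$, and $Z$ has a density $f_Z$ on $U$. For all $k\in\cI$ and almost all $u\in U$,
\[
q_k(u):=2^{|k|}f_Z(u)\,\E[W_k\mid Z=u]\in[\kappa,1/\kappa].
\]
\end{assumption}

\begin{assumption}[Second moments]\label{a:moment}
For all $k,l\in\cI$ and almost all $u\in U$,
\[
2^{|k\vee l|}f_Z(u)\,\E[W_kW_lY^2\mid Z=u]\le1/\kappa .
\]
\end{assumption}

Since $W_kW_l\le W_{k\vee l}$, this follows from Assumption~\ref{a:design} whenever $\E[Y^2\mid X]\le1$.

\begin{assumption}[Increments]\label{a:smooth}
For all $k\in\cI$, a version of $\Delta_k$ satisfies $\|\Delta_k\|_\infty\le a_k$ and $[\Delta_k]_s\le b_k$.
\end{assumption}

The estimand $\theta$ is defined through these versions. Let $\cP$ be the class of laws satisfying Assumptions~\ref{a:design}--\ref{a:smooth}. The next condition is used only for lower bounds.

\begin{assumption}[Nested windows]\label{a:nested}
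The kernel $K_j(c_j^\star,\cdot\,;\eta_{j,i})$ is the indicator of a set $B_{j,i}\ni c_j^\star$, with $B_{j,i}\subset B_{j,i-1}$. The contexts are conditionally independent given $Z$. The probabilities $\gamma_{j,i}(u)=P(C_j\in B_{j,i}\mid Z=u)$ satisfy $\gamma_{j,i}\le(1-\kappa)\gamma_{j,i-1}$.
\end{assumption}

\subsection{Bias, Variance and Minimax Risk}

The central estimate says that the pilot increments behave like uncorrelated noisy observations of the $\Delta_k$, up to a small bias.

\begin{proposition}[Bias and variance of the pilot]\label{prop:pilot}
Let $P\in\cP$, and let $\cJ\subset\cI_n$ be downward closed with $\varrho:=\sum_{k\in\cJ}b_kN_k^{-\tau}\le1$. For deterministic $g_k\in L^2(U)$ with $\|g_k\|_1\le M$, the variable $\Xi=\sum_{k\in\cJ}\langle g_k,\hat\Delta_k-\Delta_k\rangle$ satisfies
\[
|\E\,\Xi|\lesssim M\varrho,\qquad \operatorname{Var}\Xi\lesssim\sum_{k\in\cJ}\|g_k\|_2^2/N_k .
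\]
\end{proposition}
See \ref{app:pilot} for the proof. The constants do not depend on the number of levels.

\begin{theorem}[Minimax risk]\label{thm:main}
For every profile and every $n\ge1$,
\[
\sup_{P\in\cP}\E_P(\hat\theta-\theta)^2\lesssim r_n^2 .
\]
Conversely, fix any law of $X$ satisfying Assumptions~\ref{a:design} and~\ref{a:nested}. For every estimator $\check\theta$, some $P\in\cP$ with this law of $X$ has $\E_P(\check\theta-\theta)^2\gtrsim r_n^2$. The constants do not depend on the profile or on the context spaces.
\end{theorem}
See \ref{app:main} for the proof. Two special cases connect the theorem to earlier results.
\begin{itemize}
\item \textbf{Fixed context bandwidths.} Take $\cI=\{0\}$ and $s=p+1$. After restricting to a small cube and rescaling, the assumptions of \citet{shulman} imply ours. Then $r_n^2\le n^{-2s/(2s+d)}$, which is \eqref{eq:source} at its best $H$. We do not need continuity of $f_Z$ or of the residual moment, a Lipschitz mean weight, or an interior query.
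\item \textbf{Separate smoothness.} Take $J=1$, $\cI=\N_0$, $b_k=1$ and $a_k\asymp2^{-\beta k}$, so the increments become small but no smoother. Then $\Psi(x)\asymp x^{\tau\beta/(\tau+\beta)}$ for $x\le1$, and $r_n^2\asymp n^{-2/(2+d/s+1/\beta)}$. This is the usual product-kernel rate.
\end{itemize}

When the $b_k$ also decay, the cost of localizing in the context can disappear from the rate.

\begin{corollary}[When the Euclidean rate is attainable]\label{cor:free}
Fix a profile and let $\Gamma=\sum_kb_k^{1-\tau}2^{\tau|k|}\in(0,\infty]$. Then
\[
n^{s/(2s+d)}r_n\to\Gamma^{(s+d)/(2s+d)} .
\]
In particular, for a design satisfying Assumptions~\ref{a:design} and~\ref{a:nested}, the minimax risk is $O(n^{-2s/(2s+d)})$ if and only if $\Gamma<\infty$.
\end{corollary}
\begin{proof}
If $nr_n$ were bounded along a subsequence, \eqref{eq:rate} would keep $r_n$ away from zero there, a contradiction. So $nr_n\to\infty$. Multiplying \eqref{eq:rate} by $(nr_n)^\tau$ gives
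\[
n^\tau r_n^{1+\tau}=\sum_k\min\{a_k(nr_n)^\tau,\ b_k^{1-\tau}2^{\tau|k|}\},
\]
which tends to $\Gamma$ by monotone convergence. Now apply Theorem~\ref{thm:main}.
\end{proof}

The last display also gives $r_n^{1+\tau}\le\Gamma n^{-\tau}$ for all $n$. Truncating a ladder can only decrease $\Gamma$. So if $\Gamma<\infty$, each smoothed target $m_k(z)$ is estimated at the Euclidean rate with a constant that is uniform in $k$, even though the factor $\Phi$ in \eqref{eq:source} typically grows like $2^{|k|}$.

\subsection{The Price of Adaptation}

\begin{theorem}[Unknown flat profile]\label{thm:adapt}
\emph{(i)} For all $n$ larger than a constant, every flat profile and every $P\in\cP$,
\[
\E_P(\tilde\theta-\theta)^2\lesssim r_{n/\Lambda_n}^2+n^{-1},\qquad
\Lambda_n=(\log n)^{(J+1)/2}(\log\log n)^{1/2}.
\]
\emph{(ii)} Let $\cI=\N_0^J$, and fix a law of $X$ satisfying Assumptions~\ref{a:design} and~\ref{a:nested}. Suppose that estimators $\check\theta_n$, numbers $\Lambda_n'\ge1$ and a constant $M$ satisfy
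\[
\E_P(\check\theta_n-\theta)^2\le M\big(r_{n/\Lambda'_n}^2+n^{-1}\big)
\]
for all large $n$, simultaneously for every flat profile and every $P\in\cP$ with this law of $X$. Then $\liminf_n\Lambda_n'/(\log n)^{(J+1)/2}>0$.
\end{theorem}
See \ref{app:adapt} for the proof. The exponent is that of the geometric mean of $(\log n)^J$, the number of usable context levels, and the classical price $\log n$.

\section{Applications}

\subsection{Metric Contexts}

Let $C_j$ lie in a metric space of diameter at most one, and write $\rho_j(c)$ for the distance from $c$ to $c_j^\star$. Let $\mu_j$ be a probability measure under which $\rho_j$ has a continuous distribution, with $\mu_j(\rho_j\le\eta)\asymp\eta^{d_j}$ for $0<\eta\le1$ and some $d_j>0$. Let $B_{j,i}$ be a ball about $c_j^\star$ of mass $2^{-i}$, with $B_{j,0}$ the whole space, and use its indicator as the kernel.

Fix a design in which $f_Z$ is bounded above and away from zero on $U$, and the contexts are conditionally independent given $Z$. Suppose that their conditional $\mu_j$-densities $\pi_j(c\mid u)$ are bounded away from zero and satisfy $\sup_c\|\pi_j(c\mid\cdot)\|_{C^s}<\infty$. Fix $\alpha_1,\ldots,\alpha_J>0$. Let $\cM$ consist of the laws with this design for which $\E[Y^2\mid X]\le1$ and, on $U$,
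\begin{equation}\label{eq:mixed}
m_c(u)=\sum_{A\subset\{1,\ldots,J\}}f_A(u,c_A),\qquad
\|f_A(\cdot,c_A)\|_{C^s}\le\prod_{j\in A}\rho_j(c_j)^{\alpha_j}.
\end{equation}
Interactions of all orders are allowed. For $J=1$, \eqref{eq:mixed} says that $\|m_{c^\star}\|_{C^s}\le1$ and $\|m_c-m_{c^\star}\|_{C^s}\le\rho_1(c)^{\alpha_1}$. Up to scaling, this includes varying coefficient models with H\"older coefficients. In this section and in \ref{app:metric}, constants may depend on all the fixed quantities above.

\begin{corollary}[The slowest factor determines the rate]\label{cor:metric}
Put $\beta_0=s/d$ and $\beta_j=\alpha_j/d_j$. Let $\beta=\min_{0\le j\le J}\beta_j$, and let $\nu$ be the number of indices attaining this minimum. For $n\ge2$,
\[
\inf_{\check\theta}\sup_{P\in\cM}\E_P\big(\check\theta-m_{c^\star}(z)\big)^2\asymp
n^{-\frac{2\beta}{2\beta+1}}(\log n)^{\frac{(\nu-1)(2\beta+2)}{2\beta+1}},
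\]
and multilevel GC-LPR attains this rate. In contrast, for any deterministic $k=k(n)$, every estimator based only on $(Z_i,W_k(X_i),W_k(X_i)Y_i)_{i\le n}$ has maximal risk over $\cM$ at least of order
\[
n^{-2/(2+\sum_{j=0}^J1/\beta_j)} .
\]
\end{corollary}
See \ref{app:metric} for the proof. The second bound applies to GC-LPR with the window $W_k$, for any degree and any Euclidean kernel, including nearest-neighbor bandwidths. It is always polynomially larger than the first. For $d=4$, $s=2$ and one planar Lipschitz context, the two rates are $n^{-1/2}(\log n)^{3/2}$ and $n^{-1/3}$.

\subsection{Graph Contexts}

Let the context be one of $V$ nodes, let $\mu_1$ be uniform, and let $\rho_1$ be hop distance divided by the diameter. For $k\le\log_2V$, let $B_{1,k}$ consist of the $\lfloor V2^{-k}\rfloor$ nodes nearest to $c^\star$, with ties broken in a fixed order. The ladder ends at $\{c^\star\}$, so $\theta=m_{c^\star}(z)$. Under the other conditions above, the first step of \ref{app:metric} gives $\|\Delta_k\|_{C^s}\lesssim\max_{c\in B_{1,k-1}}\rho_1(c)^{\alpha_1}$ for $k\ge1$. On a cubic $d_1$-dimensional grid this is $O(2^{-\beta_1k})$, so the upper bound of Corollary~\ref{cor:metric} holds uniformly in $V$. Selecting the node exactly with a single window would keep only about $n/V$ observations.

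\section{Conclusion}

Equation \eqref{eq:rate} extends the GC-LPR risk bound from a fixed context window to the point target, and it is sharp for nested windows. Contexts slow the Euclidean rate exactly when $\Gamma$ diverges. Not knowing a flat profile costs a factor $(\log n)^{(J+1)/2}$ in sample size, up to a factor $(\log\log n)^{1/2}$ that we have not removed.

The results concern orders of risk and do not identify leading constants. They assume i.i.d.\ data, known $s$ and $\kappa$, and a ladder whose masses are known up to constants. Dependent data and response-based robustness weights are not treated.

\appendix
\section{Proofs}

\subsection{Notation and Setup}

The definitions in Section~\ref{s:est} give
\[
\delta_k^s=N_k^{-\tau-\tau^2},\qquad N_k\delta_k^d=N_k^{\tau^2},\qquad \lambda^{T_k}\asymp N_k^{-2}.
\]
For $l\le k$ in $\cI_n$ we have $\delta_l\le\delta_k$, $T_l\ge T_k$ and $2^{|k-l|}=N_l/N_k\le N_l$. The number of indices between $l$ and $k$ is $O(2^{\epsilon|k-l|})$. The number of indices in $\cI_n$ above $l$ is $O(N_l^\epsilon)$. If $N_*$ is large and $\cI_n$ is nonempty, then $n\ge T_0(T_0+1)$, so $n_t\ge n/(4t^2)$.

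Write $P_k=\Pi_{\delta_k}$, and let $V_k$ be its range. For a random function $F$ define
\[
\|F\|_{(k)}=\max_I\Big(\frac1{|I|}\,\E\int_IF^2\Big)^{1/2},
\]
where $I$ runs over the cubes defining $P_k$. The projection $P_k$ does not increase this norm. Since the partitions are nested, $\|F\|_{(k)}\le\|F\|_{(l)}$ for $l\le k$. Equivalence of norms on polynomials gives
\begin{equation}\label{eq:pointwise}
\sup_u\big(\E F(u)^2\big)^{1/2}\lesssim\|F\|_{(k)}\qquad\text{when $F$ takes values in $V_k$.}
\end{equation}

\subsection{Proof of Proposition \ref{prop:pilot} (Bias and variance of the pilot)}\label{app:pilot}

\begin{proof}
The updates for indices in $\cJ$ involve only indices in $\cJ$, so we restrict all sums to $\cJ$. No implied constant depends on $N_*$ until it is chosen in Step 4.

\emph{Step 1: the error recursion.}
Let $\cB(k)=\{l\le k: l_j>S(\lceil k_j/S\rceil-1)\text{ for all }j\}$. The blocks $\cB(k')$, $k'\preceq k$, partition $\{l:l\le k\}$, as one checks in each coordinate. Put
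\[
D_k^\star=\sum_{l\in\cB(k)}\Delta_l,\qquad R_k=D_k^\star-P_kD_k^\star,\qquad e_l=b_lN_l^{-\tau-\tau^2}.
\]
Then $m_k=\sum_{l\preceq k}D_l^\star$. Since $N_l\asymp N_k$ on $\cB(k)$, \eqref{eq:proj} gives
\begin{equation}\label{eq:R}
\sum_{l\preceq k}\|R_l\|_\infty\lesssim\sum_{l\le k}e_l .
\end{equation}
Let $D^t$ be the state just before fold $t$ is used, and let $D^0$ be the final state. Set $E_k^t=D_k^t-P_kD_k^\star\in V_k$ for $t\le T_k$, and $E_k^t=0$ for $t>T_k$. For $t\le T_k$,
\begin{equation}\label{eq:mhat}
\hat m_k^t:=\sum_{l\preceq k}D_l^t=m_k+\sum_{l\preceq k}(E_l^t-R_l).
\end{equation}
Given the folds already used, the increment in \eqref{eq:update} has mean $P_k[\kappa q_k(m_k-\hat m_k^t)]$. Let $\xi_k^t\in V_k$ be the increment minus this mean. For $1\le t\le T_k$ define
\[
(\mathsf A_tE)_k=P_k\Big[(1-\kappa q_k)E_k-\kappa q_k\sum_{l\prec k}E_l\Big].
\]
For $t>T_k$ put $(\mathsf A_tE)_k=0$ and $\xi_k^t=0$. Define deterministic functions
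\[
F_k^t=\begin{cases}P_k\big[\kappa q_k\sum_{l\preceq k}R_l\big],&t<T_k,\\ -P_kD_k^\star,&t=T_k,\\ 0,&t>T_k.\end{cases}
\]
Then $E^{t-1}=\mathsf A_tE^t+F^{t-1}+\xi^t$ for all $t\ge1$. Hence
\begin{equation}\label{eq:expand}
E^t=\sum_{t'\ge t}\mathsf A_{t+1}\cdots\mathsf A_{t'}\,(F^{t'}+\xi^{t'+1}),
\end{equation}
where the sum is finite and an empty product is the identity.

\emph{Step 2: propagation between levels.}
Since $\kappa^2\le\kappa q_k\le1$,
\[
\|(\mathsf A_tE)_k\|_{(k)}\le\sum_l\mathsf M_{kl}\|E_l\|_{(l)},\qquad
\mathsf M_{kl}=(1-\kappa^2)1\{l=k\}+1\{l\prec k\}.
\]
Let $\varpi_k=2^{\epsilon S\sum_j\lceil k_j/S\rceil}$. The vectors $(\lceil l_j/S\rceil)_j$ are distinct as $l$ ranges over $l\preceq k$. Thus $\sum_{l\preceq k}\varpi_l\le(1-2^{-\epsilon S})^{-J}\varpi_k$, and \eqref{eq:stride} gives $\mathsf M\varpi\le\lambda\varpi$. It follows that $(\mathsf M^i)_{kl}\le\lambda^i\varpi_k/\varpi_l\lesssim\lambda^i2^{\epsilon|k-l|}$ for $l\le k$, and the other entries vanish. So any product $\mathsf A$ of $i$ of the operators $\mathsf A_t$ satisfies
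\begin{equation}\label{eq:propagate}
\|(\mathsf AE)_k\|_{(k)}\lesssim\lambda^i\sum_{l\le k}2^{\epsilon|k-l|}\|E_l\|_{(l)} .
\end{equation}
The same argument proves \eqref{eq:propagate} with every norm replaced by $\|\cdot\|_2$.

\emph{Step 3: the mean.}
The operators $\mathsf A_t$ are deterministic and $\E\xi^t=0$. By \eqref{eq:R}, \eqref{eq:expand} and \eqref{eq:propagate}, for $t\le T_k$,
\begin{align}
\|\E E_k^t\|_\infty&\lesssim\sum_{k'\le k}2^{\epsilon|k-k'|}\Big(\sum_{l\le k'}e_l+\lambda^{T_{k'}-t}\sum_{l\in\cB(k')}a_l\Big)\notag\\
&\lesssim\sum_{l\le k}2^{2\epsilon|k-l|}\big(e_l+\lambda^{-t}N_l^{-2}a_l\big).\label{eq:mean}
\end{align}
Take $t=0$, use $N_l^{-2}a_l\le e_l$, and sum over $k$. Since $3\epsilon\le\tau^2$,
\begin{equation}\label{eq:biassum}
\sum_k\big(\|\E E_k^0\|_\infty+\|R_k\|_\infty\big)\lesssim\sum_lN_l^{3\epsilon}e_l\le\varrho .
\end{equation}
For general $t\le T_k$ and $l\le k$ we have $\lambda^{-t}N_l^{-2}\lesssim4^{-|k-l|}$. Also $\|m_k\|_\infty\le\sum_l a_l\le1$. Hence \eqref{eq:mhat} and \eqref{eq:mean} give
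\begin{equation}\label{eq:meanbounded}
\|\E\hat m_k^t\|_\infty\lesssim1+\sum_{l\le k}2^{3\epsilon|k-l|}\big(e_l+4^{-|k-l|}a_l\big)\lesssim1+\varrho\lesssim1 .
\end{equation}

\emph{Step 4: the iterates have bounded second moments.}
Let $\sigma^2$ be the supremum of $\E\hat m_k^t(u)^2$ over $k$, $t\le T_k$ and $u$. An observation $(X,Y)$ in fold $t$ is independent of $D^t$, and
\[
|Y-\hat m_k^t|\,|Y-\hat m_l^t|\le2Y^2+(\hat m_k^t)^2+(\hat m_l^t)^2 .
\]
So for deterministic $g\ge0$ and $1\le t\le\min(T_k,T_l)$, Assumptions~\ref{a:design} and~\ref{a:moment} give
\begin{equation}\label{eq:cross}
\E\big[W_kW_l\,|Y-\hat m_k^t(Z)|\,|Y-\hat m_l^t(Z)|\,g(Z)\big]\lesssim(1+\sigma^2)\,2^{-|k\vee l|}\|g\|_1 .
\end{equation}
Applying this estimate one update at a time, with the supremum taken over the states already reached, shows that $\sigma<\infty$.

Now take $l=k$ and $g=P_k(u,\cdot)^2$. Since $t\le T_k\lesssim\log N_k$,
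\[
\E\xi_k^t(u)^2\lesssim\frac{(1+\sigma^2)2^{|k|}}{n_t\delta_k^d}\lesssim(1+\sigma^2)\,t^2N_k^{-\tau^2}\lesssim(1+\sigma^2)N_k^{-\tau^2/2}.
\]
By \eqref{eq:expand}, \eqref{eq:propagate} and $2\epsilon<\tau^2/4$,
\[
\sum_{l\preceq k}\|E_l^t-\E E_l^t\|_{(l)}\lesssim(1+\sigma)\sum_{l\le k}2^{2\epsilon|k-l|}N_l^{-\tau^2/4}\lesssim(1+\sigma)N_k^{-\tau^2/4}.
\]
Together with \eqref{eq:pointwise}, \eqref{eq:mhat} and \eqref{eq:meanbounded}, this yields $\sigma\lesssim1+(1+\sigma)N_*^{-\tau^2/4}$. Choose $N_*$ so large that the resulting coefficient of $\sigma$ on the right is at most $1/2$. Then $\sigma\lesssim1$.

\emph{Step 5: the linear functional.}
For $J=1$ and $k\ge1$, the difference $\sum_{l\preceq k}D_l-\sum_{l\preceq k-1}D_l$ equals $D_k$ if $S$ divides $k-1$, and $D_k-D_{k-1}$ otherwise. Applying this in each coordinate shows that $\hat\Delta_k-\Delta_k$ is a combination of the functions $E^0_{k-\omega}-R_{k-\omega}$, $\omega\in\{0,1\}^J$, with coefficients in $\{0,\pm1\}$. Hence
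\[
\Xi=\sum_k\langle G_k,E_k^0-R_k\rangle,\qquad |G_k|\le\sum_\omega|g_{k+\omega}|,
\]
with deterministic $G_k$, where $g_k=0$ outside $\cJ$. The bound on $\E\,\Xi$ follows from \eqref{eq:biassum}.

Let $G^t$ be the image of $(P_kG_k)_k$ under the adjoint of $\mathsf A_1\cdots\mathsf A_{t-1}$ on $\bigoplus_kV_k$. By \eqref{eq:expand},
\[
\Xi-\E\,\Xi=\sum_{t\ge1}\Xi_t,\qquad \Xi_t=\sum_k\langle G_k^t,\xi_k^t\rangle .
\]
The $\Xi_t$ are martingale differences in the order in which the folds are used, so they are uncorrelated. Put $x_l^t=N_l^{-1/2}\|G_l^t\|_2$. The $L^2$ form of \eqref{eq:propagate} gives
\[
x_l^t\lesssim\lambda^t\sum_{k\ge l}2^{-(1/2-\epsilon)|k-l|}N_k^{-1/2}\|G_k\|_2 .
\]
By Young's convolution inequality, $\sum_l(x_l^t)^2\lesssim\lambda^{2t}\sum_k\|g_k\|_2^2/N_k$.

Given the folds already used, $\Xi_t$ is a centered average of $n_t$ independent copies of
\[
\kappa\sum_{k:\,T_k\ge t}2^{|k|}W_k\,G_k^t(Z)\big(Y-\hat m_k^t(Z)\big).
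\]
Apply \eqref{eq:cross} with $g=|G_k^tG_l^t|$, and use $2|k\vee l|=|k|+|l|+|k-l|$:
\[
\E\,\Xi_t^2\lesssim\frac1{n_t}\sum_{k,l}2^{|k|+|l|-|k\vee l|}\|G_k^t\|_2\|G_l^t\|_2
=\frac n{n_t}\sum_{k,l}2^{-|k-l|/2}x_k^tx_l^t\lesssim t^2\sum_k(x_k^t)^2 .
\]
Since $\sum_tt^2\lambda^{2t}<\infty$, the variance bound follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (Minimax risk)}\label{app:main}

Write $r=r_n$, $\bar h_k=\min(h_k,\ell_k)$ and $\zeta_k=b_k\bar h_k^s$. The definitions of $r$ and $h_k$ give
\begin{equation}\label{eq:balance}
\sum_k\zeta_k=r,\qquad N_k\bar h_k^d\zeta_k\le1/r,\quad\text{with equality if }h_k<\ell_k .
\end{equation}

\begin{proof}[Proof of the upper bound]
If $r^2>1/N_*$, the claim follows from $|\theta|\le1$. Otherwise let $A=\{k:h_k<\ell_k\}$. For $k\in A$, \eqref{eq:balance} gives $N_k\ge1/(r\zeta_k)\ge r^{-2}\ge N_*$. So the downward closure $\cJ$ of $A$ lies in $\cI_n$.

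Since $rb_l\le1$, every $l$ satisfies $N_l^{-1/(s+d)}\le h_l$. If $l\le k\in A$, then also
\[
N_l^{-1/(s+d)}\le N_k^{-1/(s+d)}\le h_k<\ell_k\le\ell_l .
\]
Thus $b_lN_l^{-\tau}\le\zeta_l$ on $\cJ$, and $\varrho\le r\le1$. Apply Proposition~\ref{prop:pilot} with $g_k=\Pi_{h_k}(z,\cdot)$ on $A$ and $g_k=0$ elsewhere. By \eqref{eq:proj} and \eqref{eq:balance},
\[
\E\,\Xi^2\lesssim r^2+\sum_{k\in A}(N_kh_k^d)^{-1}=r^2+r\sum_{k\in A}\zeta_k\le2r^2 .
\]
The remaining error is deterministic, and
\[
|\hat\theta-\theta-\Xi|\lesssim\sum_{k\in A}b_kh_k^s+\sum_{k\notin A}a_k=r .\qedhere
\]
\end{proof}

All our lower bounds use the following construction.

\begin{lemma}[Prescribed increments]\label{lem:haar}
Fix a design satisfying Assumptions~\ref{a:design} and~\ref{a:nested}. For every family $g=(g_k)$ with $\sum_k\|g_k\|_\infty\le\kappa^J$ there is a law $\mathbb P_g$ with this design and $Y\in\{-1,1\}$ that satisfies Assumption~\ref{a:moment} and has $\Delta_k=g_k$. The $n$-sample likelihood ratios $L_g$ with respect to $\mathbb P_0$ satisfy
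\[
\E_0L_gL_{g'}\le\exp\Big(\kappa^{-J-1}\sum_kN_k\|g_kg_k'\|_1\Big).
\]
\end{lemma}
\begin{proof}
Define the conditional Haar functions $\chi_{j,0}=1_{B_{j,0}}(C_j)$ and
\[
\chi_{j,i}=1_{B_{j,i}}(C_j)-\frac{\gamma_{j,i}(Z)}{\gamma_{j,i-1}(Z)-\gamma_{j,i}(Z)}\,1_{B_{j,i-1}\setminus B_{j,i}}(C_j),\qquad i\ge1 .
\]
Each $\chi_{j,i}$ equals one on $B_{j,i}$, is bounded by $1/\kappa$, and has conditional second moment at most $\gamma_{j,i}/\kappa$. For $i\ge1$ it is supported in $B_{j,i-1}$ and has conditional mean zero. By conditional independence, the products $\chi_k=\prod_j\chi_{j,k_j}$ are therefore orthogonal given $Z$, and
\[
\E[W_l\chi_k\mid Z]=1\{k\le l\}\,\E[W_l\mid Z],\qquad \E[\chi_k^2\mid Z]\le\kappa^{-J}\E[W_k\mid Z].
\]
The function $f_g=\sum_kg_k(Z)\chi_k$ is bounded by one. Let $Y\in\{-1,1\}$ have conditional mean $f_g$. Then $m_l=\sum_{k\le l}g_k$, so $\Delta_k=g_k$. Assumption~\ref{a:moment} holds because $Y^2=1$. Finally, $L_g=\prod_i(1+Y_if_g(X_i))$, so $\E_0L_gL_{g'}=(1+\E f_gf_{g'})^n$. Orthogonality and Assumption~\ref{a:design} give the stated bound.
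\end{proof}

Fix a smooth function $\phi$ supported in the unit ball, with $0\le\phi\le\phi(0)=1$, and let $\phi_h(u)=\phi((u-z)/h)$. Then $[\phi_h]_s\lesssim h^{-s}$ and $\|\phi_h\|_2^2\lesssim h^d$.

\begin{proof}[Proof of the lower bound]
Take $g_k=\epsilon_0\zeta_k\phi_{\bar h_k}$ with a small constant $\epsilon_0$. Then $\mathbb P_0,\mathbb P_g\in\cP$, with targets $0$ and $\epsilon_0r$. By \eqref{eq:balance},
\[
\sum_kN_k\|g_k\|_2^2\lesssim\sum_kN_k\zeta_k^2\bar h_k^d\le1,
\]
so $\E_0L_g^2\lesssim1$. Let $R$ be the larger of the root mean squared errors of $\check\theta$ under the two laws. By Cauchy--Schwarz,
\begin{equation}\label{eq:twopoint}
\epsilon_0r\le|\E_g\check\theta-\epsilon_0r|+|\E_0L_g\check\theta|\le\big(1+(\E_0L_g^2)^{1/2}\big)R .
\end{equation}
Hence $R\gtrsim r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt} (Unknown flat profile)}\label{app:adapt}

\begin{proof}[Proof of (i)]
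Write $\bar r=r_{n/\Lambda_n}$. Since $a_k=b_k$, \eqref{eq:proj} gives $|\theta_\bk|\lesssim b_k2^{-sk_0}$ and $\theta=\sum_\bk\theta_\bk$.

Let $\cE$ be a finite set whose sections are intervals. By telescoping, $\theta_\cE=\sum_k\langle g_k,\Delta_k\rangle$ with $\|g_k\|_1\lesssim1$ and $\sum_k2^{|k|}\|g_k\|_2^2\lesssim v(\cE)$. For a batch of size $n'$, apply Proposition~\ref{prop:pilot} with $\cJ=\cI_{n'}$, noting that $\varrho\le\sum_kb_k\le1$. Each level outside $\cI_{n'}$ adds a bias $O(b_k)$. The total bias is therefore at most a constant times
\[
\sum_kb_k\min\{1,(2^{|k|}/n')^\tau\}\le\Psi(1/n')\le r_{n'} .
\]
Thus $\E(\hat\theta_\cE-\theta_\cE)^2\lesssim r_{n'}^2+v(\cE)/n'$. By the inequalities of Markov and Hoeffding, the median over $B$ batches has error at most twice the root mean squared error of one batch, except with probability $e^{-B/8}$.

There are $O(\log n)$ crosses. Since $|\cH_n|\lesssim(\log n)^{J+1}$, the number of subsets of $\cH_n$ of size at most $Q_n$ is $\exp(O(Q_n\log\log n))=\exp(O(\Lambda_n))$. Both batch sizes are at least of order $n/\Lambda_n$, so $r_{n'}\lesssim\bar r$. For $M_1$ large, a union bound shows that with probability at least $1-1/n$, all candidates satisfy
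\[
|\tilde\theta_\cA-\theta_{\cH\cup\cE}|\le\pen(\cA)+O(\bar r).
\]
Work on this event, and put $b(\cA)=\sum_{\bk\notin\cH\cup\cE}|\theta_\bk|$. Since $\pen(\cA\wedge\cA')\le\pen(\cA)+\pen(\cA')$, we get $\hat b(\cA)\le b(\cA)+\pen(\cA)+O(\bar r)$. Comparing both estimates with $\tilde\theta_{\cA\wedge\hat\cA}$ and using the definition of $\hat\cA$,
\[
|\tilde\theta_{\hat\cA}-\tilde\theta_\cA|\le\hat b(\cA)+2\pen(\hat\cA)+\hat b(\hat\cA)+2\pen(\cA)\le2\hat b(\cA)+4\pen(\cA).
\]
Hence $|\tilde\theta-\theta|\lesssim b(\cA)+\pen(\cA)+\bar r$ for every candidate $\cA$.

It remains to find a good candidate. Compute the $h_k$ of \eqref{eq:est} at sample size $n/\Lambda_n$, and let $\cS=\{\bk:2^{-k_0}>h_k\}$. By \eqref{eq:balance},
\[
\sum_{\bk\notin\cS}|\theta_\bk|\lesssim\sum_k\zeta_k=\bar r,\qquad
v(\cS)\le2\sum_{k:\,h_k<1}2^{|k|}h_k^{-d}\le\frac{2n\bar r^2}{\Lambda_n}\le n .
\]
Take $w=v(\cS)/Q_n$ and $\cA=(\cH_w,\cS\setminus\cH_w)$. Every element of $\cS\setminus\cH_w$ has $v_\bk>w$, so there are at most $Q_n$ of them, and $\cA$ is a candidate with $b(\cA)\lesssim\bar r$. Summing a geometric series in $k_0$ for each $k$ gives $v(\cH_w)\lesssim(\log n)^Jw$. Therefore
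\[
\pen(\cA)^2\lesssim\Big(\frac{(\log n)^{J+1}}{Q_n}+\Lambda_n\Big)\frac{v(\cS)}n\lesssim\bar r^2 .
\]
Because of the clipping, the exceptional event adds at most $4/n$ to the risk.
\end{proof}

\begin{proof}[Proof of (ii)]
The law $\mathbb P_0$ of Lemma~\ref{lem:haar} belongs to the class of every flat profile, and $r_{n/\Lambda_n'}\le\sum_kb_k$ can be arbitrarily small. Hence $\E_0\check\theta_n^2\le M/n$.

Let $\upsilon=d/(2s+d)$ and $\cK=\{k:2^{|k|}\le n^{\upsilon/2}\}$, so that $|\cK|\asymp(\log n)^J$. For $k\in\cK$ set
\[
y=n^{-s/(2s+d)}/|\cK|,\qquad h_k=(N_ky^2)^{-1/d},\qquad b_k=yh_k^{-s}.
\]
Since $ny^2=n^\upsilon/|\cK|^2$, we have $h_k\le1$ for large $n$. Moreover $y\le b_k\le y(ny^2)^{s/d}\le1/|\cK|$.

Let $Q=\lfloor\epsilon_1(|\cK|\log n)^{1/2}\rfloor$, where the constant $\epsilon_1>0$ is so small that $Q\le|\cK|$ and $4\epsilon_1^2\le\upsilon$. For each $\cS\subset\cK$ of size $Q$, take the flat profile $b_k1\{k\in\cS\}$. Let $\mathbb P_\cS$ be the law of Lemma~\ref{lem:haar} with increments $\epsilon_0y\phi_{h_k}1\{k\in\cS\}$. For a small constant $\epsilon_0$, this law belongs to the class of that profile, and its target is $\epsilon_0Qy$. Since $N_ky^2h_k^d=1$, we may also assume that $\E_0L_\cS L_{\cS'}\le e^{|\cS\cap\cS'|}$.

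Let $\bar L$ be the average of the $L_\cS$. For independent uniform $\cS,\cS'$, the overlap $|\cS\cap\cS'|$ is hypergeometric. Its exponential moments are at most those of the binomial law with parameters $Q$ and $Q/|\cK|$ \citep[Theorem 4]{hoeffding}. So
\[
\E_0\bar L^2\le\big(1+(e-1)Q/|\cK|\big)^Q\le e^{2Q^2/|\cK|}\le n^{\upsilon/2}.
\]
It follows that $|\E_0\bar L\check\theta_n|\le M^{1/2}n^{-1/2+\upsilon/4}$. This is $o(y)$, because $y=n^{-1/2+\upsilon/2}/|\cK|$. For large $n$, some $\cS$ therefore has $\E_\cS(\check\theta_n-\theta)^2\ge(\epsilon_0Qy/2)^2$.

On the other hand, $b_k^{1-\tau}N_k^{-\tau}=y^{1+\tau}$. For the profile of this $\cS$, \eqref{eq:rate} gives $r_{n/\Lambda_n'}^{1+\tau}\le Qy^{1+\tau}(\Lambda_n')^\tau$, that is,
\[
r_{n/\Lambda_n'}\le Qy\,(\Lambda_n'/Q)^{\tau/(1+\tau)} .
\]
Since $1/n=o(y^2)$, the assumed risk bound forces $\liminf_n\Lambda_n'/Q>0$. Finally, $Q\asymp(\log n)^{(J+1)/2}$.
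\end{proof}

\subsection{Proof of Corollary \ref{cor:metric} (The slowest factor determines the rate)}\label{app:metric}

\begin{proof}
Assumptions~\ref{a:design}, \ref{a:moment} and~\ref{a:nested} hold for a small $\kappa$, and $B_{j,i}$ has radius of order $2^{-i/d_j}$. We use the standard fact that bounds on $C^s$ norms are preserved, up to constants, by products and by reciprocals of functions bounded away from zero. Write $b_k^\circ=2^{-\sum_{j\ge1}\beta_jk_j}$.

\emph{Step 1: the profile.}
Given $Z=u$ and $C_j\in B_{j,i}$, the context $C_j$ has a density with respect to $\mu_j(\cdot\mid B_{j,i})$ whose $C^s$ norm in $u$ is uniformly bounded. By conditional independence, the contribution of $f_A$ to $m_k$ depends on $k$ only through $(k_j)_{j\in A}$. Its $C^s$ norm is at most a constant times $\prod_{j\in A}\sup_{B_{j,k_j}}\rho_j^{\alpha_j}$. Its mixed difference vanishes unless $k_j=0$ for all $j\notin A$.

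Consequently $\|\Delta_k\|_{C^s}\lesssim b_k^\circ$ and $\theta=f_\emptyset(z)=m_{c^\star}(z)$. After dividing $Y$ by a constant, the upper bound of Theorem~\ref{thm:main} applies with a flat profile proportional to $b^\circ$.

\emph{Step 2: the alternatives lie in $\cM$.}
Suppose that $\|g_k\|_{C^s}\le\epsilon_2b_k^\circ$ for all $k$. Writing $\chi_{j,i}=1+(\chi_{j,i}-1)$ decomposes the function $f_g$ of Lemma~\ref{lem:haar} into the terms
\[
f_A=\sum_kg_k\prod_{j\in A}(\chi_{j,k_j}-1).
\]
The factor $\chi_{j,i}-1$ has uniformly bounded $C^s$ norm in $u$. It vanishes for $c_j\in B_{j,i}$, so it can be nonzero only if $2^{-i/d_j}\lesssim\rho_j(c_j)$. Summing geometric series gives $\|f_A(\cdot,c_A)\|_{C^s}\lesssim\epsilon_2\prod_{j\in A}\rho_j(c_j)^{\alpha_j}$. Thus $\mathbb P_g\in\cM$ for small $\epsilon_2$.

The two laws in the lower bound of Theorem~\ref{thm:main}, for a small multiple of $b^\circ$, therefore belong to $\cM$. It remains to compute $r_n$ for flat profiles proportional to $b^\circ$.

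\emph{Step 3: solving the rate equation.}
Since $\tau=\beta_0/(1+\beta_0)$, for all $b,y>0$ we have
\[
\min(b,b^{1-\tau}y^\tau)\asymp\sum_{k_0\ge0}\min(b2^{-\beta_0k_0},y2^{k_0}).
\]
For $\bk\in\N_0^{J+1}$ put $w(\bk)=\sum_{j=0}^J(1+\beta_j)k_j$. Let $\vartheta=\beta/(1+\beta)$ and $\beta_j'=(\beta_j-\beta)/(1+\beta)\ge0$, so that $\sum_j\beta_jk_j=\vartheta w(\bk)+\sum_j\beta_j'k_j$. For $L=\log_2(1/x)\ge1$ we obtain
\[
\Psi(x)\asymp x^\vartheta\sum_\bk2^{-\sum_j\beta_j'k_j}\min\big\{2^{-\vartheta(w(\bk)-L)},\,2^{(1-\vartheta)(w(\bk)-L)}\big\}.
\]
Exactly $\nu$ of the $\beta_j'$ vanish. In a slab $y\le w(\bk)<y+1+\beta$ with $y\ge0$, the other coordinates determine the sum of these $\nu$ coordinates. So the weights $2^{-\sum_j\beta_j'k_j}$ sum over the slab to $O((1+y)^{\nu-1})$. Setting the other coordinates to zero gives a matching lower bound.

Summing over slabs yields $\Psi(x)\asymp x^\vartheta L^{\nu-1}$. Then \eqref{eq:rate} gives $\log(nr_n)\asymp\log n$ and $r_n^{1+\vartheta}\asymp n^{-\vartheta}(\log n)^{\nu-1}$ for large $n$. This is the stated rate.

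\emph{Step 4: a single window.}
Fix $k$, and let $R$ be the maximal root mean squared error of an estimator based on the stated data.

First fix $j\ge1$. Let $l$ have $l_j=k_j+1$ and all other coordinates zero. Take $g_l\equiv\epsilon_2b_l^\circ$ and all other increments zero. Then $m_k=0$. Since $Y$ is binary, the retained data have the same law as under $\mathbb P_0$. The targets differ by $\epsilon_2b_l^\circ$, so $R\gtrsim2^{-\beta_jk_j}$.

Next let $g_0$ be a small multiple of $h^s\phi_h$, where $h=\min(1,N_k^{-1/(2s+d)})$, and let all other increments be zero. The retained data have likelihood ratio $\prod_i(1+W_k(X_i)Y_ig_0(Z_i))$. Its second moment under $\mathbb P_0$ is at most $\exp(O(N_kh^{2s+d}))\lesssim1$. As in \eqref{eq:twopoint}, $R\gtrsim h^s$.

If $N_k\le1$, this gives $R\gtrsim1$. Otherwise $R^{2+1/\beta_0}\gtrsim2^{|k|}/n$, and $R^{1/\beta_j}\gtrsim2^{-k_j}$ for each $j\ge1$. Multiplying these inequalities gives $R^{2+\sum_{j=0}^J1/\beta_j}\gtrsim1/n$.
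\end{proof}

\end{document}
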